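# Multiagent Learning with Byzantine Agents: An $n^{2/3}$ Threshold in Random Matching Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learners in a large system keep their coin flips to themselves, and it has been suggested that this protects them from Byzantine agents. We determine how much protection it gives. We consider $n$ agents who play an unknown random matching game with a fixed number of actions, observe only their own payoffs, and share a clock but no randomness. Up to $b$ of them collude, where $b$ is known and is at most a small constant fraction of $n$.

If each Byzantine agent sees his opponent's action before moving, the optimal worst-case time to settle on an approximate Nash equilibrium, at a fixed small accuracy, is $\exp(\Theta(b^3/n^2))$ up to a factor of $O(\log n)$. Thus $n^{2/3}$ Byzantine agents can be tolerated in logarithmic time, while $n^{2/3+c}$ force superpolynomial time for every learning rule and every fixed $c>0$. If Byzantine agents see only their own past payoffs, they can still force $\Omega(b^3/(n^2\log n))$ rounds.

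## 1. INTRODUCTION

A learning rule for a large distributed system must work with little information and must finish quickly. It must also survive participants who want it to fail. Kash, Friedman, and Halpern [13] showed that stage learning meets the first two requirements in large anonymous games where best-reply dynamics converge. They left Byzantine agents outside their analysis, but suggested that the randomization of the correct agents should keep a few such agents from doing much harm.

For stage learners under random matching there is a simple reason for optimism. If $b$ of $n$ agents are Byzantine and a stage has $\tau$ rounds, the expected fraction of agents who meet one during the stage is at most $\tau b/n$. These agents can be counted as mistaken. The secrecy of the coin flips plays no part in this argument.

Secrecy matters when a rule must handle games with several equilibria. Any such rule faces borderline games in which the population is divided, and only a random fluctuation can break the tie. A coalition that detects the fluctuation in time can cancel it. We therefore ask how large a coalition can be defeated by private randomization, when the coalition learns about the population only through its own members.

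The answer is governed by
$$\Lambda=b^3/n^2 .$$
In each round, a coalition of size $b$ can move the action distribution by $b/n$, and it can measure that distribution to within about $1/\sqrt b$. If $b\ll n^{2/3}$, a growing fluctuation becomes too large to cancel before it becomes visible. If $b\gg n^{2/3}$, the coalition sees it in time.

In Section 3, we prove both halves of this picture for random matching games. The number of actions and the accuracy are fixed, $b/n$ is below a small constant, and correct agents have a common clock but no common random source. A coalition is *rushing* if its members see their opponents' actions before moving. We show the following.

- Against any rule, a rushing coalition can force $\exp(\Omega(\Lambda))$ rounds in some two-action game with a common utility function. Correct agents may have identifiers and unlimited memory, and may see their opponents' past actions.
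- A coalition that does not rush can still force $\Omega(\Lambda/\log n)$ rounds.
- One payoff-based rule, which knows $n$ and $b$, settles in $O(\log n)\exp(O(\Lambda))$ rounds against either kind of coalition. It works in every random matching game, even when each agent has different payoffs, and gives every correct agent an approximate best reply.

The main obstacle in the lower bound is that the coalition's own measurement errors enter the game. Agents with long memories could try to accumulate these errors and use them to break the tie. We show that they cannot, even over exponentially many rounds.

## 2. RELATED WORK

One line of work studies learning from payoffs alone when everyone follows the rule. Regret testing [9, 10] covers broad classes of games but searches the joint strategy space. Fast guarantees are known under convergent best-reply dynamics [13] and for monotone mean-field games [17]. Goldberg, Marmolejo-Cossío, and Wu [11] reach error close to $1/8$ in $O(\log n)$ rounds in large two-action games. Shah and Marden [16] show that one deviating player can undermine welfare-maximizing rules. None of these works gives the cost of equilibrium learning as a function of the number of Byzantine agents.

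A second line studies agreement among agents who sample one another. Angluin, Aspnes, and Eisenstat [2] tolerate $o(\sqrt n)$ Byzantine agents. Doerr et al. [7] tolerate $\sqrt n$ corruptions per round. The scale $\sqrt n$ is natural when the adversary sees the whole state, and the idea of cancelling fluctuations appears in the consensus lower bound of Bar-Joseph and Ben-Or [3].

Limiting the adversary's knowledge is known to help in other models. A linear number of faults can be tolerated with private authenticated channels between all pairs [8], or when the adversary has outdated information and can only block nodes [15]. Our agents have no authenticated channels, and our adversary chooses actions freely. To our knowledge, the exponent $2/3$ and the dependence on $b^3/n^2$ are new.

Several of our tools have earlier sources. The continuity argument that produces a borderline game is an instance of Buridan's principle [14], and a related obstruction arises in cooperative bandits [6]. The product potential in Lemma 3.2 follows the tensorization idea of hypercontractivity [1]. The contest between amplification and noisy observation resembles stabilization under a signal-to-noise constraint [5]. Signalling through payoffs is familiar from multiplayer bandits [4], and rounding mixed actions independently is standard in large games [12].

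## 3. THEORETICAL RESULTS

### 3.1 Random Matching Games

We use the random matching games of [13], with finitely many agents and with payoffs that may differ between agents. There are $n$ agents and a set $A$ of $k\ge2$ actions.

In each round, every agent chooses one action and is assigned an *opponent*, drawn uniformly and independently from all $n$ agents. If agent $i$ plays $a$ and his opponent plays $a'$, he receives an independent payoff in $[0,1]$. Its distribution depends only on $(i,a,a')$ and has mean $p_i(a,a')$.

Let $\rho_t\in\Delta(A)$ be the empirical action distribution in round $t$, and let
$$u_i(a,\rho)=\sum_{a'}\rho(a')p_i(a,a').$$
Action $a$ is an *$\eta$-best reply* to $\rho$ for agent $i$ if $u_i(a,\rho)\ge\max_{a'}u_i(a',\rho)-\eta$. We write $\|\cdot\|$ for the L1 norm, so $|u_i(a,\rho)-u_i(a,\rho')|\le\|\rho-\rho'\|/2$.

A *payoff-based rule* chooses each agent's action from the round number, his own past actions and payoffs, and his private coins. It may depend on the agent's index and on parameters such as $n$ and $b$, but not on the game.

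### 3.2 Byzantine Agents

A *coalition* of at most $b$ Byzantine agents is fixed before play. The other agents are *correct* and follow the rule. The coalition knows the game and the rule, pools its observations, and chooses its members' actions arbitrarily. It does not see the coins, opponents, or payoffs of correct agents.

A *nonrushing* coalition receives the same kind of feedback as correct agents. In a *rushing* coalition, each member is also told, before the coalition moves, whether his opponent is correct and, if so, which action that opponent has chosen. He does not learn the identity of a correct opponent. This corresponds to the usual convention that faulty parties read their incoming messages before sending their own. Throughout, $\beta=b/n$ and $\Lambda=b\beta^2$.

**DEFINITION 3.1.** Round $t$ is an *$(\eta,e)$-equilibrium* if at most $en$ correct agents fail to play an $\eta$-best reply to $\rho_t$. A rule *settles by round $T$* if, for every game and every coalition of the kind considered, with probability at least $2/3$ all rounds $t\ge T$ are $(\eta,e)$-equilibria.

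### 3.3 Delaying Convergence

For $\theta\in[0,1]$, let $\Gamma_\theta$ have actions $\{0,1\}$, payoffs in $\{0,1\}$, and common means
$$p(0,a')=\theta,\qquad p(1,a')=\tfrac14+\tfrac12a'.$$
If $k>2$, every additional action is a copy of $0$. In this subsection, $\rho_t$ denotes the fraction playing $1$. We also let every agent see, after each round, whether his opponent played $1$.

The attack uses $h\ge8$ Byzantine agents as *counterweights*. Put $\alpha=h/n$. The other $n-h$ agents, called *followers*, run their rules. Let $x_t$ be the number of followers playing $1$ in round $t$, divided by $n$.

Suppose that before the counterweights move, the coalition obtains an estimate $\hat x_t$. Conditional on all play so far, it is the average of $s\le n$ independent Bernoulli$(x_t)$ variables. We explain in Theorem 3.3 how to obtain it.

Define an *ideal process* in which followers run independently. In round $t$, each faces an independent opponent action that equals $1$ with probability
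$$z_t=\xi_t+\alpha/2,$$
where $\xi_t$ is the expectation of $x_t$ in the ideal process. This defines $\xi_t$ by induction. It is a polynomial in $\theta,z_1,\dots,z_{t-1}$, and so is continuous in $\theta$.

In the real game, the coalition rounds $n(z_t-\hat x_t)$ randomly to an adjacent integer, preserving its mean. It has that many counterweights play $1$, if this is possible. Call round $t$ *held* if
$$|x_t-\xi_t|\le\alpha/8\quad\text{and}\quad|\hat x_t-x_t|\le\alpha/8.$$
In a held round, $n(z_t-\hat x_t)\in[h/4,3h/4]$, so the prescribed move is possible. We then have $\rho_t=z_t+y_t$, where $y_t$ is $x_t-\hat x_t$ plus the rounding error divided by $n$. In particular, $|y_t|\le\alpha/4$.

**LEMMA 3.2.** *For every rule, $\theta$, and $T$, rounds $1,\dots,T$ are all held with probability at least $1-4T\exp(-s\alpha^2/512)$.*

PROOF. We first study one round and drop its index. Condition on the past and on the followers' current actions, and suppose $|x-\xi|\le\alpha/8$. Let $E$ be the event $|\hat x-x|\le\alpha/8$, and put $v=z(1-z)$.

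Since $z\in[\alpha/2,1-\alpha/2]$, we have $v\ge\alpha/4$. Also $x\le z$ and $1-x\le1-z+5\alpha/8$, so $x(1-x)\le3v$. We claim that
$$\mathbb E[1_E\exp(\lambda y)]\le\exp(4\lambda^2v/s)\qquad\text{for all real }\lambda. \tag{1}$$

For $|\lambda|\le s$, use $\exp(r)\le1+r+r^2$ on $[-1,1]$. The sampling error then contributes a factor of at most $\exp(3\lambda^2v/s)$. By Hoeffding's lemma, rounding contributes at most $\exp(\lambda^2/(8n^2))\le\exp(\lambda^2v/s)$. For $|\lambda|>s$, on $E$ we have $\lambda y\le|\lambda|v\le\lambda^2v/s$. This proves (1).

Let $o_i\in\{0,1\}$ be the action of follower $i$'s opponent, and put $\kappa=s/(16n)$. Consider any positive functions $W_i$ with $zW_i(1)+(1-z)W_i(0)=1$. We claim that
$$\mathbb E\Big[1_E\prod_iW_i(o_i)^\kappa\Big]\le1. \tag{2}$$

Put $d_i=\sqrt{W_i(1)}-\sqrt{W_i(0)}$. Under Bernoulli$(z)$, the mean of $\sqrt{W_i}$ is $\sqrt{1-vd_i^2}\le1-vd_i^2/2$. Under Bernoulli$(z+y)$, it is larger by $yd_i$. Concavity gives $W^\kappa\le1+2\kappa(\sqrt W-1)$.

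Once the coalition has moved, the $o_i$ are independent, and on $E$ they are Bernoulli$(z+y)$. The conditional expectation of the product is therefore at most
$$\exp\Big(2\kappa y\sum_id_i-\kappa v\sum_id_i^2\Big).$$
By (1), the left side of (2) is at most
$$\exp\Big(\frac{16\kappa^2v}{s}\Big(\sum_id_i\Big)^2-\kappa v\sum_id_i^2\Big).$$
This is at most $1$ by Cauchy–Schwarz, proving (2).

Now fix a round $t$, and let $a_{i,t}$ indicate that follower $i$ plays $1$ in it. Let $M_i$ be the conditional expectation, in the ideal process, of $\exp(\alpha a_{i,t}/2)$ given $i$'s history so far. Let $M_i^0$ be its initial value. Evaluate these functions on the real histories, and set
$$\Psi=\prod_i(M_i/M_i^0)^\kappa .$$
Set $\Psi$ to zero as soon as a round before $t$ fails to be held.

The process $\Psi$ is a supermartingale. When followers choose actions, or receive payoffs given their opponents' actions, their transitions are independent and have the ideal laws. Jensen's inequality applies to these transitions. When opponents' actions are revealed, (2) applies with $W_i$ equal to the ratio of the new value of $M_i$ to the old one.

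Suppose all earlier rounds are held and $x_t-\xi_t>\alpha/8$. Hoeffding's lemma bounds $\log M_i^0$ by $\alpha/2$ times the ideal mean of $a_{i,t}$, plus $\alpha^2/32$. After the actions of round $t$ are chosen, we thus have
$$\log\Psi\ge\kappa n\Big(\frac\alpha2(x_t-\xi_t)-\frac{\alpha^2}{32}\Big)\ge\frac{s\alpha^2}{512}.$$
By Markov's inequality, this has probability at most $\exp(-s\alpha^2/512)$. Using $\exp(-\alpha a_{i,t}/2)$ gives the other tail.

Finally, $|\hat x_t-x_t|>\alpha/8$ has probability at most $2\exp(-s\alpha^2/32)$. Summing over the first round that is not held proves the lemma. ∎

The coalition can therefore keep play close to a deterministic path that depends continuously on the game. Such a path cannot end in equilibrium for every $\theta$.

**THEOREM 3.3.** *Let $16\le b\le n/50$. For every rule and every round $T$, there are a game $\Gamma_\theta$ and a rushing coalition such that round $T$ is a $(1/10,1/5)$-equilibrium with probability at most*
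$$4T\exp(-\Lambda/512).$$
*The same holds for a nonrushing coalition with the bound $4T\exp(-\Lambda/(8192\,T))$.*

PROOF. A rushing coalition takes $h=s=b$. Its estimate $\hat x_t$ is the fraction of its members whose opponent is correct and plays $1$. Thus $s\alpha^2=\Lambda$.

In the nonrushing case we may assume $T\le b/2$, since otherwise the bound exceeds $1$. Take $h=\lceil b/2\rceil$ and $s=\lfloor b/(2T)\rfloor$. Before play, draw $T$ independent lists, each of $s$ independent uniform agents, and add all listed agents to the coalition.

Listed agents who are not counterweights run their rules faithfully. In round $t$, the estimate $\hat x_t$ is the fraction of entries in list $t$ that are followers about to play $1$. The coalition knows this because it runs those agents. List $t$ has no effect on earlier play, so the estimate has the required conditional law. Here $s\alpha^2\ge\Lambda/(16T)$. By averaging, the lists can be fixed at the end of the argument.

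We next choose $\theta$ so that one of the following holds:

1. either $\theta=0$ and $\xi_T\le3/4$, or $\theta\le1/2$ and $\xi_T=3/4$;
2. either $\theta=1$ and $\xi_T\ge1/4$, or $\theta\ge1/2$ and $\xi_T=1/4$.

If the first case never occurs, continuity gives $\xi_T>3/4$ at $\theta=1/2$. If the second never occurs, it gives $\xi_T<1/4$ there. So a suitable $\theta$ exists.

If round $T$ is held, then $|\rho_T-\xi_T|\le\beta$. In the first case, action $1$ is better than action $0$ by at least $1/8-\beta/2>1/10$. Yet at least $(1/4-2\beta)n>n/5$ correct agents play $0$ or a copy of it. The second case is symmetric. Lemma 3.2 completes the proof. ∎

### 3.4 Polling Through Payoffs

We now construct a rule whose running time matches the rushing lower bound, up to the constant in the exponent and a factor of $O(\log n)$. Fix $k$ and $\eta\in(0,1]$, and set
$$\delta=\frac\eta{20},\quad G=\frac{100}\delta,\quad\omega=\frac1{200kG},\quad\epsilon=\frac{\eta\omega}{24},\quad L=\Big\lceil\Big(\frac{4k}{\epsilon\eta\omega}\Big)^2\Big\rceil.$$
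Let $\tau=\lceil C_0\log n\rceil$ for a sufficiently large constant $C_0$.

All constants depend only on $k$ and $\eta$. We assume that $n$ is large and that $\beta\le\beta_0$, where the small constant $\beta_0$ is chosen after the other constants. Since $b$ is only an upper bound, we may also assume $b\ge n^{2/3}$, so that $\Lambda\ge1$. An event is *negligible* if its probability is $O(\exp(-cb^2/n))$ for a constant $c>0$.

Each agent converts a payoff $r$ to a bit with mean $r$, so we treat payoffs as binary. To play $a_\epsilon$, he *explores* a uniformly random action with probability $\epsilon$ and otherwise plays $a$. His *sample for action $a$* in a round is $k/\epsilon$ times his payoff if he explored and chose $a$, and is zero otherwise. Against an independent draw from $\pi$, this sample has mean $u_i(a,\pi)$.

A *stage* is a sequence of rounds in which each correct agent keeps the same mixed action. Its *nominal distribution* $\pi$ is the average of all $n$ mixed actions, with specified placeholders for the Byzantine agents. In the corresponding *ideal stage*, all opponent actions are independent draws from $\pi$.

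**LEMMA 3.4.** *A stage can be coupled with its ideal stage so that the following hold, apart from a negligible event in each round.*

*(a) In each round, at most $3b$ correct agents face different actions in the two stages.*

*(b) If the stage has $\tau$ rounds, then with probability $1-O(n^{-2})$, every correct agent's average sample for every $a$ is within $2\epsilon$ of $u_i(a,\pi)$.*

PROOF. Apply Hoeffding's inequality to the correct agents' actions. Outside a negligible event, $\rho_t$ is within total variation distance $2\beta$ of $\pi$, whatever the coalition does.

Given all actions, the opponent actions of correct agents are independent draws from $\rho_t$. Couple each one maximally with a draw from $\pi$. The new draws are independent of one another, of the past, and of the current actions. Mismatches are conditionally independent and have probability at most $2\beta$. Hoeffding's inequality gives (a).

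For (b), each ideal average is within $\epsilon$ of its mean except with probability $O(n^{-3})$. Since $\beta_0$ is small, Azuma's inequality gives the same failure bound for the event that an agent has mismatches in at most an $\epsilon^2/k$ fraction of the rounds. These mismatches change his average by at most $\epsilon$. Take a union bound. ∎

The rule begins with *calibration*. For each $a'$, all correct agents play $a'_\epsilon$ for $\tau$ rounds, and we use the same mixed action as the placeholder. Truncating the averages to $[0,1]$ gives estimates with
$$|\hat p_i(a,a')-p_i(a,a')|\le3\epsilon.$$
From now on, we condition on an outcome of calibration for which all these inequalities hold.

A correct agent is a *listener* if there are actions $a_i^*,a_i^-,a_i^+$ with
$$\hat\Delta_i:=\hat p_i(a_i^*,a_i^+)-\hat p_i(a_i^*,a_i^-)>\eta/4.$$
He fixes one such triple. Other correct agents are *passive*. A passive agent may be unable to hear the others, but his payoffs depend so little on them that he will not need to.

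In a *poll*, each correct agent $j$ holds a message $m_j\in[0,1]$. The *value* of the messages is
$$x=\frac12+\frac1n\sum_{j\text{ correct}}\Big(m_j-\frac12\Big).$$
The poll has one stage for each ordered pair $(a^-,a^+)$ of distinct actions. In every round of that stage, agent $j$ plays $a^+_\epsilon$ with probability $m_j$ and $a^-_\epsilon$ otherwise. With placeholder messages $1/2$, the nominal distribution is $xa^+_\epsilon+(1-x)a^-_\epsilon$. Stages have $L$ rounds in a *short* poll and $\tau$ rounds in a *long* poll.

Listener $i$ uses only the stage for his own pair $(a_i^-,a_i^+)$. If his average sample for $a_i^*$ in that stage is $\bar r_i$, his *reading* is
$$X_i=\frac{\bar r_i-\hat p_i(a_i^*,a_i^-)}{\hat\Delta_i}.$$

Let $f(r)$ be $1/2+G(r-1/2)$ truncated to $[1/4,3/4]$. Let $\phi_i(x)$ be the expectation of $f(X_i)$ in an ideal short poll of value $x$. Finally, put
$$J=\{x:|x-\tfrac12|\le1/(8G)\}.$$

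**LEMMA 3.5.** *In a long poll, outside the failure events of Lemma 3.4, every listener has $|X_i-x|\le\omega$. Moreover, $|\phi_i-f|\le1/100$ on $[0,1]$, and $\phi_i'\ge G/2$ on $J$.*

PROOF. The ideal mean of $\bar r_i$ is within $4\epsilon$ of $\hat p_i(a_i^*,a_i^-)+x\hat\Delta_i$. By Lemma 3.4(b), the error of a long reading is at most $6\epsilon/\hat\Delta_i\le\omega$.

In an ideal short poll, the bias and standard deviation of $X_i$ are each at most $\omega$. Hence $|\phi_i-f|\le2G\omega\le1/100$.

For the derivative, let $\Delta_i=p_i(a_i^*,a_i^+)-p_i(a_i^*,a_i^-)$, so $\Delta_i\ge(1-\omega)\hat\Delta_i$. The reading is an affine function of a binomial count with $L$ trials. Its success probability has derivative $(\epsilon/k)(1-\epsilon)\Delta_i$ in $x$. One success raises the reading by $k/(\epsilon L\hat\Delta_i)\le\omega$.

For $x\in J$, Chebyshev's inequality shows that, with probability at least $0.99$, both outcomes of any specified trial leave the reading where $f$ has slope $G$. Elsewhere $f$ is nondecreasing. Differentiating trial by trial gives
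$$\phi_i'(x)\ge0.99\,G(1-\epsilon)\Delta_i/\hat\Delta_i\ge G/2. \qquad∎$$

### 3.5 Breaking Ties

Throughout this subsection, suppose that there are at least $\delta n$ listeners.

A *step* is a short poll after which each listener takes $f(X_i)$ as his new message. Passive agents use message $1/2$. In an ideal step from value $x$, the expected new value is
$$\Phi(x)=\frac12+\frac1n\sum_{i\text{ listener}}\Big(\phi_i(x)-\frac12\Big).$$
The ideal new messages are independent. Put $C_1=2k^2L+1$. By Hoeffding's inequality and Lemma 3.4(a), the real new value satisfies
$$|x_{\rm new}-\Phi(x)|\le C_1\beta \tag{3}$$
outside a negligible event. We take $C_1\beta_0\le1/(100G)$.

Let $J_0=\{x:|x-\frac12|\le1/(16G)\}$. By Lemma 3.5,
$$x\ge\frac12+\frac1{16G}\quad\Longrightarrow\quad\Phi(x)\ge\frac12+\frac\delta{20}=\frac12+\frac5G, \tag{4}$$
and symmetrically below $1/2$. Also $\Phi'\ge\delta G/2=50$ on $J$. So $\Phi$ has a unique fixed point $x^*$ in $J_0$.

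Call a value *decided* if $|x-x^*|>C_1\beta$. Put $R=\lceil\log_2n\rceil$.

**LEMMA 3.6.** *Suppose (3) holds at every step. Within $R+1$ steps of a decided value, the value is at distance at least $4/G$ from $1/2$. It then remains at least that far away, on the same side.*

PROOF. From a decided value in $J_0$, a step multiplies the distance to $x^*$ by at least $49$. The value therefore leaves $J_0$ within $R$ steps. Now apply (3) and (4). ∎

It remains to show that a decided value is reached. The natural fluctuations are much smaller than $\beta$, so we must use the coalition's ignorance. We compare two runs in which the coalition makes the same moves.

**LEMMA 3.7.** *Consider two message vectors $m\le m'$ whose values are within $1/(32G)$ of $J_0$. Suppose $D=\sum_j(m_j'-m_j)\ge\sqrt n/2$. A step from each can be coupled so that, whenever the coalition plays the same actions in both, the new messages are again ordered. Outside an event of probability $O(n^{-1/2})$, their total difference is then at least $2D$.*

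PROOF. Use the same exploration choices and the same opponents in both runs. Use common uniform variables to choose between $a^-$ and $a^+$ and to generate payoffs.

In listener $i$'s stage, an opponent's action is either the same in both runs or changes from $a_i^-$ to $a_i^+$. Thus his reading and his new message are at least as large in the second run.

Let $H_i$ be the event that all $L$ of his opponents in that stage are correct and different from $i$. Let $Y_i\in[0,1]$ be the difference between his new messages, multiplied by $1_{H_i}$. The new total difference is at least $Y=\sum_iY_i$. The variable $Y$ does not depend on the coalition's actions.

For small $\beta_0$, we have $\Pr(H_i)\ge1/2$. Conditional on $H_i$, agent $i$ sees in each run an ideal stage. Its value is the average message of the other correct agents. These two averages lie in $J$ and differ by at least $(D-1)/n$. Lemma 3.5 gives
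$$\mathbb EY\ge\delta n\cdot\frac12\cdot\frac G2\cdot\frac{D-1}n=25(D-1)\ge4D.$$

To bound the variance, let $N_i$ consist of $i$ and his $L$ opponents. Given the opponent draws, $Y_i$ and $Y_j$ are independent if $N_i\cap N_j=\emptyset$. The draws of $i$ and $j$ are themselves independent, so
$$\mathbb E[Y_iY_j1_{N_i\cap N_j=\emptyset}]\le\mathbb EY_i\,\mathbb EY_j.$$
Given $N_i$ and $Y_i$, the expected number of $j\ne i$ for which $N_j$ meets $N_i$ is at most $L+L(L+1)$. Hence $\operatorname{Var}Y\le(L+1)^2\,\mathbb EY$. Chebyshev's inequality gives $\Pr(Y<2D)=O(1/D)$. ∎

The next lemma is a two-point change-of-measure argument. It is the source of the quantity $\Lambda$ in the upper bound.

**LEMMA 3.8.** *There is a constant $C_2$ with the following property. From any history at the start of a step, with messages in $[1/4,3/4]$, and against any rushing coalition, a decided value occurs within $R$ steps with probability at least $\exp(-C_2\Lambda)$.*

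PROOF. Assume that the current value is not decided. Starting from the given history, we construct a real run and a *shadow* run, coupled as in Lemma 3.7. The shadow departs from the true dynamics in two ways.

- During its first poll, every correct agent acts as if his message were larger by $n^{-1/2}$.
- Its coalition receives the observations from the real run and uses the same coins. It therefore plays the same actions.

We *release* the shadow as soon as one of the following occurs:

1. either run ends a step with a decided value;
2. the total message difference $D$ fails to double in a step;
3. in some shadow round, an action is chosen by fewer than $\epsilon n/(2k)$ correct agents.

The third condition is checked before the coalition receives its observations. After release, the shadow follows the true dynamics.

Initially $\sqrt n/2\le D\le\sqrt n$, and always $D\le n$. So release occurs within $R$ steps. By Lemma 3.7 and Hoeffding's inequality, the last two conditions have total probability $o(1)$. Hence one of the two runs reaches a decided value with probability at least $1/3$. If it is the real run, we are done.

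Otherwise, we bound the relative entropy $\mathcal K$ of the shadow's law with respect to the true law over these $R$ steps. By the chain rule and convexity, we may sum conditional relative entropies given the past of both runs. Only the two departures contribute.

The first changes $O(n)$ Bernoulli parameters in $[1/4,3/4]$ by $n^{-1/2}$ each. It contributes $O(1)$.

For the second, the coalition's new information in a round consists of at most $b$ independent draws. Each is either the action of a correct opponent or a symbol saying that the opponent is Byzantine. The coalition's payoffs can be simulated from these draws and its own actions.

Suppose that $dn$ correct agents act differently in the two runs. The two laws of a draw then differ by $d$ in two coordinates. Before release, the shadow gives each action probability at least $\epsilon/(2k)$. Bounding relative entropy by the $\chi^2$ divergence, the round contributes at most $4kbd^2/\epsilon$. Also
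$$\mathbb Ed^2\le(D^2+D)/n^2\le2D^2/n^2.$$
So a step that starts with difference $D$ contributes $O(bD^2/n^2)$.

At the start of every unreleased step after the first, both values are undecided, so $D\le2C_1b$. This also holds at the first step. Since $D$ at least doubles, the sum of $D^2$ over these steps is $O(b^2)$. Therefore
$$\mathcal K=O(1+b^3/n^2)=O(\Lambda).$$

Let $P$ be the true probability of reaching a decided value. Data processing for this event gives $\mathcal K\ge\frac13\log(1/P)-\log2$, which proves the lemma. ∎

The listeners can now agree on a bit. Fix $\gamma'\in(0,1/2]$. In the *agreement procedure*, a listener starts with message $3/4$ if his input is $1$, and $1/4$ if it is $0$. The agents run
$$\big\lceil\exp(C_2\Lambda)\log(1/\gamma')\big\rceil R+R+1$$
steps, followed by a long poll. A listener outputs $1$ if his last reading exceeds $1/2$, and $0$ otherwise.

**LEMMA 3.9.** *Apart from a negligible event in each round, with probability at least $1-\gamma'-O(n^{-2})$ all listeners output the same bit, and this bit is the input of some listener.*

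PROOF. Apply Lemma 3.8 to successive blocks of $R$ steps. Except with probability $\gamma'$, a decided value occurs with at least $R+1$ steps remaining. Lemmas 3.6 and 3.5 then give agreement, since $\omega<4/G$.

If all inputs are equal, the initial value is at least $\delta/4$ from $1/2$ on the corresponding side. By (3) and (4), it stays on that side. ∎

### 3.6 Convergence Theorem

We complete the rule by having the agents agree on an approximate fixed point of their best replies. Let $\hat u_i$ be the utility function computed from $\hat p_i$. For a listener, let $\sigma_i(\rho)$ choose $a$ with probability proportional to
$$\max\Big\{0,\ \hat u_i(a,\rho)-\max_{a'}\hat u_i(a',\rho)+\eta/4\Big\}.$$
These weights sum to at least $\eta/4$, and each is $1$-Lipschitz in $\rho$. So $\sigma_i$ is $(8k/\eta)$-Lipschitz. For a passive agent, let $\sigma_i(\rho)$ be one fixed action that maximizes $\hat u_i$ against the uniform distribution.

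Fix an ordered finite set $Q\subset\Delta(A)$ that comes within $\delta\eta/(18k)$ of every distribution. After calibration, the rule proceeds as follows.

1. For each $q\in Q$, agent $i$ privately draws a *plan* $a_i(q)$ from $\sigma_i(q)$. Let $F(q)$ be the empirical distribution of the correct agents' plans, and let $g(q)=\|F(q)-q\|$.
2. For each $q$ and $a$, the agents run a long poll with messages $1[a_i(q)=a]$. Listener $i$ uses his readings as an estimate of $F(q)$ and computes an estimate $\hat g_i(q)$.
3. For each $q$, they run the agreement procedure. Listener $i$ has input $1$ exactly when $\hat g_i(q)\le2\delta$.
4. Listener $i$ selects the first $q$ for which he output $1$ and $\hat g_i(q)\le4\delta$. If there is none, he selects a minimizer of $\hat g_i$. He plays his plan for the selected $q$ forever. A passive agent plays his fixed action.

**THEOREM 3.10.** *For every $k\ge2$ and $\eta\in(0,1]$, there are constants $C,n_0,\beta_0>0$ with the following property. Let $n\ge n_0$, $b\le\beta_0n$, and $\gamma\in[1/n,1/2]$. There is a payoff-based rule, identical for all agents and depending only on $k,\eta,n,b,\gamma$, that works in every random matching game against every rushing coalition. With probability at least $1-\gamma$, every correct agent plays a fixed action that is an $\eta$-best reply to $\rho_t$ in every round*
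$$t\ge C\exp(Cb^3/n^2)\,\log n\,\log(1/\gamma).$$

PROOF. Use the rule above with $\gamma'=\gamma/(2|Q|)$. Its length is as stated. Replacing a smaller $b$ by $\lceil n^{2/3}\rceil$ changes only $C$.

The negligible events have total probability
$$O\big(\log^2n\cdot\exp((C_2\beta-c)b^2/n)\big).$$
This is $O(n^{-2})$ when $\beta_0\le c/(2C_2)$, because $b^2/n\ge n^{1/3}$. Calibration and the constantly many long polls fail with probability $O(n^{-2})$.

Let $\bar\sigma$ be the average of the maps $\sigma_i$ over correct agents. By Brouwer's theorem it has a fixed point. The nearest point $q^*\in Q$ satisfies $\|\bar\sigma(q^*)-q^*\|\le\delta/2$. By Hoeffding's inequality, $g(q^*)\le\delta$ except with exponentially small probability.

Together with the agreement procedures, all these failures have probability at most $\gamma/2+O(n^{-2})\le\gamma$. Assume that none occurs. By Lemma 3.5,
$$|\hat g_i(q)-g(q)|\le k(\omega+\beta)\le\delta$$
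for all listeners and all $q$. Every listener therefore has input $1$ for $q^*$, and selects some $q_i$ with $g(q_i)\le5\delta$.

Suppose first that there are at least $\delta n$ listeners. By Lemma 3.9, their outputs agree, and the output for $q^*$ is $1$. Any $q$ with output $1$ had input $1$ at some listener. It thus has $g(q)\le3\delta$ and passes every listener's test in item 4. All listeners select the same point, so in every later round
$$\|\rho_t-F(q_i)\|\le2\beta.$$

Suppose instead that there are fewer than $\delta n$ listeners. The plans of passive agents do not depend on $q$. Whatever the listeners select,
$$\|\rho_t-F(q_i)\|\le2\delta+2\beta.$$

In both cases, $\|\rho_t-q_i\|\le8\delta$. Listener $i$'s plan is within $\eta/4$ of optimal for $\hat u_i(\cdot,q_i)$. His loss against $\rho_t$ is therefore at most $\eta/4+6\epsilon+8\delta\le\eta$.

For a passive agent, each function $\hat u_i(a,\cdot)$ varies by at most $\eta/4$. His loss against any distribution is at most $\eta/2+6\epsilon\le\eta$. ∎

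Combining the two theorems gives the result announced in the introduction.

**COROLLARY 3.11.** *Fix $k\ge2$, $0<\eta\le1/10$, and $0\le e\le1/5$. Let $n$ be large and $b/n$ at most a sufficiently small constant. Let $T^*$ be the earliest round by which some payoff-based rule settles. Against rushing coalitions,*
$$\tfrac16\exp(\Lambda/512)\le T^*\le C\exp(C\Lambda)\log n$$
*for a constant $C$ depending only on $k$ and $\eta$. In particular, $T^*$ is polynomially bounded in $n$ if and only if $b=O(n^{2/3}\log^{1/3}n)$. Against nonrushing coalitions, the same upper bound holds and $T^*=\Omega(\Lambda/\log n)$.*

PROOF. The upper bound is Theorem 3.10 with $\gamma=1/3$. The lower bounds are trivial if $b<16$. Otherwise, the probability bounds in Theorem 3.3 must be at least $2/3$ at $T=T^*$. This gives $T^*\ge\frac16\exp(\Lambda/512)$ in the rushing case. In the nonrushing case it gives $8192\,T^*\log(6T^*)\ge\Lambda$, and the claim follows because $\Lambda\le n$. ∎

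## 4. DISCUSSION

### The Value of Secrecy

Suppose the coalition sees the current action of every correct agent. It can then take $\hat x_t=x_t$, and the proof of Lemma 3.2 applies with $s=n$. The resulting delay is $\exp(\Omega(b^2/n))$. So $n^{0.6}$ fully informed Byzantine agents force superpolynomial time, while the same number who see only their own opponents can be overcome in $O(\log n)$ rounds. This confirms the intuition of [13] that randomization protects correct agents, and Corollary 3.11 shows where the protection ends.

### Coalitions That Do Not Rush

Without rushing, our bounds still locate the exponent $2/3$. Logarithmic time suffices for $b\le n^{2/3}$, while $b=n^{2/3+c}$ forces $\Omega(n^{3c}/\log n)$ rounds. A small constant fraction of Byzantine agents forces nearly linear time.

Above the threshold, however, the nonrushing bounds do not match. The attack consults a fresh list of agents in every round, and eventually runs out. We do not know whether a nonrushing coalition can force an exponential delay.

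### Model Assumptions

The lower bound is a worst-case statement. The borderline game depends on the rule and the deadline, and the proof uses the absence of shared randomness. It concerns settling by a given round and does not bound the fraction of rounds spent near equilibrium. It also leaves room for rules designed for restricted classes of games, such as stage learning.

The upper bound uses a common clock and known values of $n$ and $b$. Its constants are large, and $|Q|$ is exponential in $k$. Its proof relies on opponents being drawn independently, and we make no claim for anonymous games with nonlinear utilities. Correct agents are assumed to take part in the polls even when doing so lowers their immediate payoffs.

## 5. CONCLUSION

A Byzantine coalition can obstruct learning when it is able both to detect a fluctuation and to cancel it. In random matching games, the two abilities meet at $n^{2/3}$ agents. Up to that size, private coins and payoff observations suffice to reach an approximate equilibrium in logarithmic time. Beyond it, and up to a small constant fraction of the population, the optimal worst-case delay caused by a rushing coalition is exponential in $b^3/n^2$, up to a logarithmic factor.
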